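\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\f}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\Hb}{\bar{\mathbf{H}}}
\newcommand{\al}{\mathrm{al}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Rea}{Re}

\begin{document}
\title{Extremal Line-of-Sight Orientations in Large-Scale GSVD-Based MIMO-NOMA Communications with Rician Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized singular value decomposition (GSVD) splits a two-user multiple-input multiple-output (MIMO) downlink into scalar subchannels, and non-orthogonal multiple access (NOMA) helps most on those where the gains of the users differ most. This paper asks how the generalized singular values (GSVs) of two Rician channels depend on the relative orientation of their line-of-sight (LoS) matrices, when the singular values of these matrices are fixed. The extremal orientations are found for LoS matrices of any rank in the free deterministic equivalent, which describes large arrays with i.i.d.\ Gaussian scattering. If each user has at least as many antennas as the base station, the logarithm of the GSV is smallest in the convex order when the strong LoS directions of the users coincide, and largest when the strong directions of one user are the weak directions of the other. In the proportional large-array regime, these orientations are therefore extremal for the average high-SNR gain of NOMA over time sharing, up to a vanishing error per antenna. The same holds for the average high-SNR secrecy capacity, for which the users only need more antennas in total than the base station. For finite arrays, the comparison is proved exactly when both LoS matrices have rank one or the base station has two antennas.
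\end{abstract}

\begin{IEEEkeywords}
Convex order, free deterministic equivalents, generalized singular value decomposition (GSVD), non-orthogonal multiple access (NOMA), Rician fading channel, Stieltjes function, user pairing.
\end{IEEEkeywords}

\section{Introduction}
Multiple-input multiple-output (MIMO) transmission is often combined with non-orthogonal multiple access (NOMA), so that two users can share every spatial stream. The generalized singular value decomposition (GSVD) is a convenient precoder for this purpose, since it diagonalizes both channels at once. The performance is then governed by the generalized singular values (GSVs), which are the ratios of the two users' subchannel gains. Their large-scale distribution was obtained in \cite{Chen} for Rayleigh fading. For Rician fading, Rao, Ding, Cumanan and Dai \cite{Rao} characterized it by fixed-point equations. These equations contain two line-of-sight (LoS) matrices whose Gram matrices need not commute, so the distribution depends on how one LoS component is oriented relative to the other. The equations evaluate a given orientation, but do not say which orientations are good. This matters for user pairing, because NOMA benefits from dissimilar channel gains \cite{Pairing}. It also matters for secure transmission, because the GSVs enter the secrecy capacity at high signal-to-noise ratio (SNR) \cite{KW}. This paper therefore asks which orientations make the GSVs least and most dispersed.

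Without scattering, the answer is classical. Let $\m A$ and $\m B$ be positive definite, with eigenvalues $a_j$ and $b_j$ in decreasing order. The inequalities of Gelfand, Naimark and Lidskii \cite[Sec.~III.4]{Bhatia} give the majorization
\begin{equation}\label{GN}
\big(\log(a_j/b_j)\big)_j\prec\big(\log\mathrm{eig}_j(\m A\m B^{-1})\big)_j\prec\big(\log(a_j/b_{N+1-j})\big)_j,
\end{equation}
which contains Fiedler's bounds on $\det(\m A+\m B)$ for such matrices \cite{Fiedler}. With scattering, the known comparison theorems concern the strength of one LoS matrix. The mutual information is monotone in its Gram matrix \cite{HKL}, and the eigenvalues of a noncentral Wishart matrix were recently proved to be stochastically monotone in those of the noncentrality parameter \cite{Wishart}. The angle between two Rician users has been studied for single-antenna NOMA receivers \cite{Liu} and for location-based secure beamforming \cite{Yan}. No counterpart of (\ref{GN}) for two Rician MIMO channels appears to be known.

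The main difficulty is that (\ref{GN}) cannot be applied to each realization, since scattering destroys the alignment. Unitary invariance of the scattering is not sufficient either, as an example in Section~\ref{SEx} shows. Moreover, an inequality of Fiedler's type would only compare the averages of $\log(s+\omega)$, $s>0$, over the GSVs $\omega$, which is weaker than majorization. In this paper, one LoS matrix is rotated along Brockett's sorting flow \cite{Brockett}, and the derivative of a log-determinant is factored into two matrix functions of $s$. Both factors are proved to be Stieltjes functions, which allows the comparison to be transferred to all convex functions. Related Stieltjes and subordination properties of a single Rician channel are known from \cite{HLN,DS}. The contributions are as follows, where $N$, $M_1$ and $M_2$ are the numbers of antennas of the base station and the users, and $M_1+M_2>N$.

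\begin{itemize}
\item In the deterministic equivalent of \cite{Rao}, with LoS matrices of any rank and $M_1,M_2\ge N$, the aligned and opposed orientations are proved to be the minimum and maximum of $\log\omega$ in the convex order. One-sided versions hold if only one user has at least $N$ antennas. If $M_1,M_2>N$, the excess variance of $\log\omega$ is determined, up to explicit constants, by the correlation of the LoS matrices.
\item When the dimensions grow proportionally and the LoS matrices have norm $O(\sqrt N)$, the same orientations are proved to be the worst and best, up to $o(N)$, for the average high-SNR secrecy capacity. If $M_1,M_2\ge N$, this also holds for the average high-SNR gain of NOMA.
\item When both LoS matrices have rank one, or $N=2$, these averages are proved to be exactly monotone in the angle between the users, for every array size.
\end{itemize}

\section{System Model}
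A base station with $N$ antennas serves two users with $M_1$ and $M_2$ antennas. Throughout, $M=M_1+M_2>N$. The channel of user $i$ is $\m H_i=\Hb_i+\widetilde{\m H}_i\in\mathbb C^{M_i\times N}$, where $\Hb_i$ is deterministic and all entries of $\widetilde{\m H}_1$ and $\widetilde{\m H}_2$ are independent $\mathcal{CN}(0,1)$ variables. Denote $\m A=\Hb_1^H\Hb_1$ and $\m B=\Hb_2^H\Hb_2$, with eigenvalues $a_1\ge\dots\ge a_N$ and $b_1\ge\dots\ge b_N$. Logarithms are natural.

\begin{definition}
An orientation is a pair $(\Hb_1\m U,\Hb_2)$ with $\m U$ unitary. It is \emph{aligned} if its Gram matrices are $\diag(a_j)$ and $\diag(b_j)$ in a common orthonormal basis, and \emph{opposed} if they are $\diag(a_j)$ and $\diag(b_{N+1-j})$. These cases are marked by the superscripts $\al$ and $\op$. The LoS correlation is $\chi=\Tr(\m A\m B)=\|\Hb_1\Hb_2^H\|_F^2$.
\end{definition}

Denote $\m W_i=\m H_i^H\m H_i$ and $\m W=\m W_1+\m W_2$, and let $\lambda_1,\dots,\lambda_N\in[0,1]$ be the eigenvalues of $\m W^{-1/2}\m W_1\m W^{-1/2}$. GSVD precoding produces $N$ scalar subchannels, on which the users have the SNRs $\rho\lambda_j/d_1^\tau$ and $\rho(1-\lambda_j)/d_2^\tau$. Here $d_i^\tau$ is the path loss, and $\rho$ is the transmit SNR after power normalization. Almost surely, $S=N-(N-M_1)^+-(N-M_2)^+$ of the $\lambda_j$ lie in $(0,1)$. They are indexed first, and the GSVs are $\omega_j=\lambda_j/(1-\lambda_j)$, $j\le S$, as in \cite{Rao}.

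Two performance measures are considered, with $x=(d_1/d_2)^\tau$. For the first, let $M_1,M_2\ge N$. Suppose that the power fractions are fixed and that, on each subchannel, the stronger user performs successive interference cancellation. As $\rho\to\infty$, the sum rate of a subchannel is the logarithm of its larger SNR, up to $o(1)$. Equal time sharing of the same subchannel gives the mean of the two logarithms. Hence the high-SNR gain of NOMA is
\begin{equation}
R_{\mathrm g}(x)=\frac12\sum_{j=1}^N\Big|\log\frac{\omega_j}{x}\Big|,
\end{equation}
whatever the power normalization is. For the second, let user 2 be an eavesdropper. By \cite[Th.~2]{KW}, the high-SNR secrecy capacity of a realization known to all terminals is, up to $o(1)$ and a term that does not depend on $\m H_1,\m H_2$,
\begin{equation}
R_{\mathrm s}(x)=\sum_{j=1}^S\log^+\frac{\omega_j}{x}+\log\det(\m F^H\m W_1\m F).
\end{equation}
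The columns of $\m F$ are an orthonormal basis of $\ker\m H_2$, and the last term is absent if $M_2\ge N$. The averages are denoted by $\bar R_{\mathrm g}$ and $\bar R_{\mathrm s}$.

Both measures reduce to one function. Denote $\ell_s(\lambda)=\lambda+s(1-\lambda)$ and $f_x(\lambda)=\log\max\{\lambda,x(1-\lambda)\}$, and define
\begin{equation}\label{hat}
\hat\Phi(s)=\log\det(\m W_1+s\m W_2)=\hat\Phi(1)+\sum_{j=1}^N\log\ell_s(\lambda_j),\qquad
\hat J(x)=\hat\Phi(1)+\sum_{j=1}^Nf_x(\lambda_j).
\end{equation}
Let $\det'$ be the product of the nonzero eigenvalues. The leading coefficient of the polynomial $\det(\m W_1+s\m W_2)$ is $\det'(\m W_2)\det(\m F^H\m W_1\m F)=\det(\m W)\prod_{\lambda_j<1}(1-\lambda_j)$. It follows that
\begin{equation}\label{RJ}
R_{\mathrm s}(x)=\hat J(x)-\log\det{}'(x\m W_2),\qquad
R_{\mathrm g}(x)=\hat J(x)-\tfrac12\log\det\m W_1-\tfrac12\log\det(x\m W_2).
\end{equation}
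The subtracted terms have finite means that do not depend on the orientation. Thus it suffices to compare $E\{\hat J(x)\}$.

\section{Performance Analysis}
The large-scale model and one analytical tool are introduced first. The orientations are then compared, and the result is applied to the average rates.

\subsection{Free Deterministic Equivalent}
As in \cite{Rao}, the Gaussian entries are replaced by freely independent circular elements of unit variance, in a von Neumann algebra with a faithful normal tracial state $\phi$ \cite{MS}. The matrices $\m H_i,\m W_i,\m W$ then become $\f H_i,\f W_i,\f W$. Let $\mathcal E$ apply $\phi$ to each entry, and let $\Tr_\phi=\Tr\circ\,\mathcal E$. Circular families are unitarily invariant, so all scalar quantities below depend only on $(\m A,\m B)$ up to a common unitary conjugation. The $M\times N$ matrices obtained by stacking the two users are denoted by $\f H$ and $\Hb$.

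\begin{lemma}\label{LFP}
$\f W$ is invertible, and $\Tr_\phi\f W^{-1}\le N/(M-N)$. For $s\in\mathbb C\setminus(-\infty,0]$, the inverse $\f R=(\f W_1+s\f W_2)^{-1}$ exists. Denote
\begin{equation}
g=\Tr_\phi\f R,\quad e_1=M_1-\Tr_\phi(\f W_1\f R),\quad e_2=M_2-s\Tr_\phi(\f W_2\f R),\quad\gamma=e_1+se_2 .
\end{equation}
There are $p_1,p_2,q_1,q_2\ge0$, depending on $s$ and with $q_1+q_2>0$, such that
\begin{equation}\label{sector}
g=p_1+p_2/s,\qquad\gamma=q_1+sq_2 .
\end{equation}
In particular, $\beta_1=\gamma(1+g)$ and $\beta_2=\gamma(s^{-1}+g)$ are nonzero. Moreover,
\begin{equation}\label{FP}
\m G:=\mathcal E\{\f R\}=\Big(\gamma\m I+\frac{\m A}{1+g}+\frac{s\m B}{1+sg}\Big)^{-1},\qquad
\mathcal E\{\f H_1\f R\}=\frac{\Hb_1\m G}{1+g},
\end{equation}
\begin{equation}\label{TrT}
\Tr\m T=1,\qquad\text{where }\m T=\big(\Hb\Hb^H+\diag(\beta_1\m I_{M_1},\beta_2\m I_{M_2})\big)^{-1}.
\end{equation}
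The two diagonal blocks of $\gamma\m T$ have the traces $e_1$ and $se_2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{AFP}.
\end{proof}

\begin{remark}
These are the equations of \cite{Rao} with the padding parameter set to zero. In the notation used there, $z=-s$, $\Tr\m E_{1,1}=-e_1/s$, $\Tr\m E_{1,2}=sg$ and $\Tr\m E_{2,2}=-e_2$.
\end{remark}

Let $\nu$ be the spectral measure of $\f W^{-1/2}\f W_1\f W^{-1/2}$ under $\Tr_\phi$. It has mass $N$ on $[0,1]$. The counterparts of (\ref{hat}) are
\begin{equation}\label{PhiJ}
\Phi(s)=\Tr_\phi\log(\f W_1+s\f W_2)=\Phi(1)+\int\log\ell_s\,d\nu,\qquad J(x)=\Phi(1)+\int f_x\,d\nu ,
\end{equation}
where the two expressions for $\Phi$ agree because they have the same derivative in $s$.

\begin{lemma}\label{LT}
$\nu(\{0\})=(N-M_1)^+$ and $\nu(\{1\})=(N-M_2)^+$. Let $F_\omega$ be the distribution function of $\omega=\lambda/(1-\lambda)$ under the probability measure $S^{-1}\nu|_{(0,1)}$. Then $F_\omega(y)$ and $1-F_\omega(1/y)$ are $O(\sqrt y)$ as $y\to0$. In particular, all moments of $\log\omega$ are finite.
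\end{lemma}
\begin{proof}
See Appendix~\ref{AT}.
\end{proof}

\subsection{Stieltjes Functions}
\begin{definition}
A matrix function on $(0,\infty)$ is a \emph{Stieltjes function} if it equals $\int_{[0,1]}\ell_s(\lambda)^{-1}\boldsymbol\mu(d\lambda)$ for a finite positive semidefinite matrix measure $\boldsymbol\mu$. The cone $\mathbb K$ consists of the functions $h(s)=s\int_{[0,1]}\ell_s(\lambda)^{-2}\mu(d\lambda)$, where $\mu$ is a finite nonnegative measure.
\end{definition}

This is the usual definition after the substitution $\omega=\lambda/(1-\lambda)$. A positive scalar function is a Stieltjes function if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with nonpositive imaginary part for $\Ima s>0$ \cite[Cor.~7.4]{SSV}. The measure is unique, so the criterion extends to positive definite matrix functions by polarization.

\begin{lemma}\label{LK}
(a) $\mathbb K$ is closed under pointwise limits and under mixtures that are finite at $s=1$.

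(b) If $\m G_1$ and $\m G_2$ are Stieltjes functions and $\m C$ is a constant matrix, then $s\Tr(\m C^H\m G_1\m C\m G_2)\in\mathbb K$.

(c) Let $(\Phi,J)$ and $(\Phi',J')$ belong to two orientations. If $\Phi-\Phi'\in\mathbb K$, then $J(x)\ge J'(x)$ for all $x>0$, and
\begin{equation}\label{mass}
\int_0^\infty(J-J')(x)\frac{dx}x=\int_0^\infty(\Phi-\Phi')(s)\frac{ds}s .
\end{equation}
The same holds with $(E\hat\Phi,E\hat J)$ in place of $(\Phi,J)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{AK}.
\end{proof}

\subsection{The Approach to Compare Orientations}
The comparison consists of three steps:
\begin{itemize}
\item Differentiate $\Phi(s)$ along a rotation generated by $\m C=[\m A,\m B]=\m A\m B-\m B\m A$.
\item Show that the negative of this derivative belongs to $\mathbb K$.
\item Use such rotations to reach the aligned and opposed orientations, and apply Lemma~\ref{LK}(c).
\end{itemize}

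Denote $\alpha=\beta_1/\beta_2=(s+sg)/(1+sg)$. By (\ref{FP}),
\begin{equation}\label{G12}
\m G_1:=\frac{\m G}{1+g}=(\m A+\alpha\m B+\beta_1\m I)^{-1},\qquad
\m G_2:=\frac{\m G}{1+sg}=\Big(\frac s\alpha\m A+s\m B+s\beta_2\m I\Big)^{-1},
\end{equation}
and $\alpha\m G_1=s\m G_2$. Let $s>0$, and let $\Hb_1$ move with the velocity $\Hb_1\m K$, where $\m K^H=-\m K$. Then $\dot{\m A}=[\m A,\m K]$, and the second identity in (\ref{FP}) gives
\begin{equation}
\dot\Phi(s)=2\Rea\Tr\big(\m K^H\Hb_1^H\mathcal E\{\f H_1\f R\}\big)=\Tr(\dot{\m A}\m G_1)=\Tr(\m K[\m G_1,\m A]).
\end{equation}
Furthermore, $[\m G_1,\m A]=\m G_1[\m A,\m G_1^{-1}]\m G_1=s\m G_1\m C\m G_2$, and $\dot\chi=\Tr(\m K\m C^H)$. A path of orientations is called a \emph{sorting path} if $\m K=\varrho\,\m C$ at each interior point, for some scalar $\varrho\ge0$. Since $\m C^H=-\m C$, such a path satisfies
\begin{equation}\label{flow}
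\dot\chi=\varrho\|\m C\|_F^2,\qquad-\dot\Phi(s)=\varrho\,s\Tr(\m C^H\m G_1\m C\m G_2).
\end{equation}

The matrix $\m G$ is a Stieltjes function by the spectral theorem. However, $\m G_1$ is a quotient of two Stieltjes functions, and quotients do not keep this property in general. The following theorem shows that (\ref{TrT}) forces it here.

\begin{theorem}\label{TS}
For all LoS matrices, $\m G_1$ and $\m G_2$ are Stieltjes functions. Denote $n_i=(M_i-N)^+$ and $\kappa=\max\{a_1+M_1,b_1+M_2\}$. For every $s>0$ and every $N\times N$ matrix $\m C$,
\begin{equation}\label{bounds}
(n_1+sn_2)^2\Tr(\m C^H\m G_1\m C\m G_2)\le\|\m C\|_F^2\le\kappa^2(1+s)^2\Tr(\m C^H\m G_1\m C\m G_2).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{AS}.
\end{proof}

Integration of (\ref{flow}) now gives the main comparison.

\begin{theorem}\label{TJ}
Let $M_1+M_2>N$. For LoS matrices of any rank, every orientation and every $x>0$,
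\begin{equation}\label{main}
J^{\al}(x)\le J(x)\le J^{\op}(x).
\end{equation}
The first (second) inequality is an equality for all $x$ only if the orientation is aligned (opposed). Moreover,
\begin{equation}\label{stab}
\frac{\chi^{\al}-\chi}{\kappa^2}\le\int_0^\infty\big(J(x)-J^{\al}(x)\big)\frac{dx}x\le\frac{\chi^{\al}-\chi}{n_1n_2},
\end{equation}
where the upper bound requires $M_1,M_2>N$. The same bounds hold for $J^{\op}-J$, with $\chi-\chi^{\op}$ in the numerators.
\end{theorem}
\begin{proof}
See Appendix~\ref{AJ}.
\end{proof}

In terms of the GSVs, this is the Rician form of (\ref{GN}).

\begin{theorem}\label{TC}
Let $\omega$, $\omega^{\al}$ and $\omega^{\op}$ have the distribution $F_\omega$ of an arbitrary, an aligned and an opposed orientation, respectively. Then
\begin{equation}\label{cx}
E\{f(\log\omega^{\al})\}\le E\{f(\log\omega)\}\le E\{f(\log\omega^{\op})\}
\end{equation}
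holds for the following functions $f:\mathbb R\to\mathbb R$:
\begin{itemize}
\item every convex $f$, if $M_1,M_2\ge N$;
\item every nondecreasing convex $f$, if $M_2\ge N$;
\item every nonincreasing convex $f$, if $M_1\ge N$.
\end{itemize}
If $M_1,M_2>N$, then in addition
\begin{equation}\label{var}
\frac{2(\chi^{\al}-\chi)}{N\kappa^2}\le\Var(\log\omega)-\Var(\log\omega^{\al})\le\frac{2(\chi^{\al}-\chi)}{N(M_1-N)(M_2-N)} .
\end{equation}
The lower bound only requires $M_1,M_2\ge N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{AC}.
\end{proof}

\begin{remark}
For $M_1,M_2\ge N$, (\ref{cx}) implies that the smallest intervals containing the three supports are nested. User 1 is the stronger user exactly where $\omega\ge x$. Hence, in the deterministic equivalent, the fixed decoding order of \cite{Rao} agrees with the order of the subchannel gains for every orientation if and only if it does so for the opposed one. It agrees for some orientation if and only if it does so for the aligned one.
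\end{remark}

\subsection{The Results for Average Rates}
The comparison is now transferred to the random channels.

\begin{theorem}\label{TR}
Fix $x>0$ and $\delta\in(0,1)$. There is a sequence $\varepsilon_N\to0$, depending only on $x$ and $\delta$, with the following property. If $(1+\delta)N\le M_1+M_2\le N/\delta$ and $a_1,b_1\le N/\delta$, then every orientation satisfies
\begin{equation}
\bar R_{\mathrm s}^{\al}(x)-N\varepsilon_N\le\bar R_{\mathrm s}(x)\le\bar R_{\mathrm s}^{\op}(x)+N\varepsilon_N .
\end{equation}
More precisely, the difference of $\bar R_{\mathrm s}(x)$ between any two orientations is within $N\varepsilon_N$ of the difference of $J(x)$. If $M_1,M_2\ge N$, both statements also hold for $\bar R_{\mathrm g}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{AR}.
\end{proof}

Thus, for large arrays, the best NOMA partner is opposed and the most harmful eavesdropper is aligned. Neither conclusion depends on the path losses.

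\section{The Special Cases of Rank-One LoS and Two Transmit Antennas}
In two cases the orientation is described by a single angle, and no large-scale approximation is needed.

\begin{theorem}\label{TF}
Let $M_1+M_2>N\ge2$. Assume that $\Hb_1$ and $\Hb_2$ both have rank one, or that $N=2$. Let $\m u$ and $\m v$ be unit eigenvectors of $\m A$ and $\m B$ for $a_1$ and $b_1$. For every $x>0$, $\bar R_{\mathrm s}(x)$ depends on the orientation only through $|\m u^H\m v|$ and is nonincreasing in it. If $M_1,M_2\ge N$, the same holds for $\bar R_{\mathrm g}(x)$, and for $E\{\sum_jf(\log\omega_j)\}$ with any convex $f:\mathbb R\to\mathbb R$.
\end{theorem}
\begin{proof}
See Appendix~\ref{AF}.
\end{proof}

For instance, the all-one LoS matrices used in some of the simulations of \cite{Rao} have $\m u=\m v$. For these measures, they are the least favorable rank-one matrices of their strength.

\section{Examples}\label{SEx}
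Three analytical examples indicate the scope of the results.

First, let $\m A$ and $\m B$ be positive definite, and multiply both LoS matrices by $\sqrt k$. As $k\to\infty$, $\f W_1/k\to\m A$ and $\f W_2/k\to\m B$ in norm, so (\ref{cx}) reduces to (\ref{GN}). If instead $M_1=M_2\to\infty$ with $N$, $\m A$ and $\m B$ fixed, the ratio of the two constants in (\ref{var}) tends to one. Hence neither bound can be improved by an absolute factor.

Second, let $N$ be even and $M_1=M_2=2N$. Let half of the eigenvalues of both $\m A$ and $\m B$ equal $kN$, and let the others vanish. Then $\chi^{\al}-\chi^{\op}=k^2N^3/2$ and $\kappa=(k+2)N$, so that
\begin{equation}
\int_0^\infty\big(J^{\op}(x)-J^{\al}(x)\big)\frac{dx}x\ge\frac N2\Big(\frac k{k+2}\Big)^2 .
\end{equation}
The effect of the orientation is therefore of order $N$, while the error in Theorem~\ref{TR} is $o(N)$.

Third, the order can be reversed by scattering that is unitarily invariant but not Gaussian. Let $N=M_1=M_2=2$, $\m H_2=\diag(2,1)$ and $\m H_1=\Hb_1+\m V$, where $\m V$ is a Haar unitary matrix. For the aligned choice $\Hb_1=\diag(\epsilon,0)$, the smaller GSV is $\frac14(1+2\epsilon\Rea V_{11})+O(\epsilon^2)$. For the opposed choice $\Hb_1=\diag(0,\epsilon)$, it is $\frac14+O(\epsilon^2)$. The other GSV is close to one in both cases. Thus $E\{\sum_j\log^+(1/(4\omega_j))\}$ is of exact order $\epsilon$ in the aligned case, and only $O(\epsilon^2)$ in the opposed case.

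\section{Conclusion}
The dependence of the GSVs of two Rician channels on the relative LoS orientation was studied. In the deterministic equivalent with $M_1,M_2\ge N$, the aligned and opposed orientations were proved to be extremal for $\log\omega$ in the convex order, for LoS matrices of any rank. The comparison also identifies the extremal orientations for two high-SNR rates of large arrays, and it holds exactly for rank-one LoS matrices and for two transmit antennas. Whether it holds exactly for all finite arrays and all ranks is left open. The finite-SNR rates of \cite{Rao} are not convex in $\log\omega$, and no ordering of them is claimed.

\appendices

\section{Proof of Lemma~\ref{LFP}}\label{AFP}
Let $s>0$, $\epsilon>0$ and $\m D=\diag(\m I_{M_1},s\m I_{M_2})$. For the moment, define $g,e_1,e_2$ with $\f R=(\epsilon\m I+\f H^H\m D\f H)^{-1}$, and let $\gamma=\epsilon+e_1+se_2$. Direct multiplication shows that
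\begin{equation}\label{lin}
\f L=\begin{pmatrix}\epsilon\m I&\f H^H\\ \f H&-\m D^{-1}\end{pmatrix}
\quad\text{has the inverse}\quad
\f L^{-1}=\begin{pmatrix}\f R&\f R\f H^H\m D\\ \m D\f H\f R&-\m D\f Y\end{pmatrix},
\end{equation}
where $\f Y=\m I-\f H\f R\f H^H\m D$. The two diagonal blocks of $\m D\f Y$ have the traces $e_1$ and $se_2$ under $\Tr_\phi$.

Write $\f L=\bar{\m L}+\widetilde{\f L}$ with $\bar{\m L}=\mathcal E\{\f L\}$. Then $\widetilde{\f L}$ is a matrix-valued semicircular element with covariance $\eta(\m X)=\diag(\Tr(\m X_{22})\m I_N,\Tr(\m X_{11})\m I_M)$. For $\Ima\m Z\succ0$, the matrix $\m X=\mathcal E\{(\m Z+\widetilde{\f L})^{-1}\}$ satisfies $(\m Z-\eta(\m X))\m X=\m I$ \cite{HRS,MS}. Since $\f L$ is invertible, the limit $\m Z\to\bar{\m L}$ can be taken, and
\begin{equation}\label{MDE}
\begin{pmatrix}\gamma\m I&\Hb^H\\ \Hb&-(\m D^{-1}+g\m I)\end{pmatrix}\mathcal E\{\f L^{-1}\}=\m I .
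\end{equation}

The invertibility of $\f W$ is a known property of rectangular information-plus-noise models, and can be seen as follows. For $s=1$ we have $e_1+e_2=M-N+\epsilon g$. Let $c_j$ be the eigenvalues of $\m A+\m B$. The upper left block of $\mathcal E\{\f L^{-1}\}$, computed from (\ref{MDE}), gives
\begin{equation}
g=\sum_{j=1}^N\Big(M-N+\epsilon(1+g)+\frac{c_j}{1+g}\Big)^{-1}.
\end{equation}
Hence $g$ increases to some $g_0\le N/(M-N)$ as $\epsilon\downarrow0$. At $(g,\epsilon)=(g_0,0)$, the derivative of the right side in $g$ is at most $g_0/(1+g_0)<1$. By the implicit function theorem, $g=\Tr_\phi(\epsilon\m I+\f W)^{-1}$ extends analytically to a disc around $\epsilon=0$, with real values on the real axis. By Stieltjes inversion, $\f W$ has no spectral mass near zero. Since $\phi$ is faithful, $\f W$ is invertible, and $\Tr_\phi\f W^{-1}=g_0$.

Now set $\epsilon=0$. With $\f X=\f W^{-1/2}\f W_1\f W^{-1/2}$, the operator $\f R=\f W^{-1/2}\ell_s(\f X)^{-1}\f W^{-1/2}$ exists and is analytic on $\mathbb C\setminus(-\infty,0]$. Thus (\ref{lin}) and (\ref{MDE}) hold on this domain. This formula also shows that $g$ is an integral of
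\begin{equation}
\ell_s(\lambda)^{-1}=|\ell_s(\lambda)|^{-2}\big(\lambda+(1-\lambda)|s|^2/s\big)
\end{equation}
against a nonnegative measure, which proves the first part of (\ref{sector}). Next, $\f H^H\m D\f Y=\m O$, so that $\m D\f Y=\f Y^H\m D\f Y$. Therefore $\gamma=\Tr_\phi(\f Y^H\m D\f Y)=q_1+sq_2$ with $q_1,q_2\ge0$. Here $q_1+q_2=\Tr_\phi(\f Y^H\f Y)>0$, because $\Tr_\phi\f Y=M-N\neq0$.

Both diagonal blocks of the first matrix in (\ref{MDE}) are therefore invertible. By block inversion, the upper left, lower left and lower right blocks of $\mathcal E\{\f L^{-1}\}$ are the inverse in (\ref{FP}), $(\m D^{-1}+g\m I)^{-1}\Hb\m G$ and $-\gamma\m T$, respectively. Comparison with (\ref{lin}) gives (\ref{FP}) and $\gamma\m T=\mathcal E\{\m D\f Y\}$. Taking traces proves (\ref{TrT}) and the last statement.

\section{Proof of Lemma~\ref{LT}}\label{AT}
For $s>0$, denote $r=s\Tr_\phi(\f W_2\f R)=\int s(1-\lambda)\ell_s(\lambda)^{-1}d\nu$, so that $e_1=M_1-N+r$. Since $\m O\prec\m T\preceq\diag(\beta_1^{-1}\m I,\beta_2^{-1}\m I)$, Lemma~\ref{LFP} gives $0<e_1\le M_1/(1+g)$. Also $0\le r\le s\|\f W_2\|g$. Hence
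\begin{equation}
0\le r-(N-M_1)^+=\min\{e_1,r\}\le\sqrt{e_1r}\le\sqrt{M_1\|\f W_2\|s}.
\end{equation}
As $s\downarrow0$, $r$ tends to $\nu(\{0\})$, which must therefore equal $(N-M_1)^+$. For $0<\omega\le s$, the integrand of $r$ is $s/(s+\omega)\ge1/2$. Thus $\nu(0<\omega\le s)=O(\sqrt s)$. Exchanging the users proves the statements at $\lambda=1$.

\section{Proof of Lemma~\ref{LK}}\label{AK}
(a) The measure that represents $h\in\mathbb K$ has mass $h(1)$. Closure under limits follows from the weak compactness of bounded sets of measures on $[0,1]$. A mixture is represented by the mixture of the measures.

(b) Let $\boldsymbol\mu_i$ represent $\m G_i$. The measure $\Tr(\m C^H\boldsymbol\mu_1(d\lambda)\m C\boldsymbol\mu_2(d\lambda'))$ is finite and nonnegative. Since $\ell_s$ is affine, the classical identity
\begin{equation}
\frac1{\ell_s(\lambda)\ell_s(\lambda')}=\int_0^1\frac{d\theta}{\ell_s(\theta\lambda+(1-\theta)\lambda')^2}
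\end{equation}
holds, and (b) follows.

(c) Integration by parts gives $\log\ell_s(\lambda)=\int_0^\infty s(s+x)^{-2}f_x(\lambda)dx$. The kernel has integral one, and $|f_x|\le\log2+|\log x|$. By Fubini's theorem,
\begin{equation}\label{transform}
\Phi(s)=\int_0^\infty\frac{sJ(x)}{(s+x)^2}dx=s\int_0^1\ell_s(\lambda)^{-2}J\Big(\frac\lambda{1-\lambda}\Big)d\lambda .
\end{equation}
Near $s=1$ we have $\ell_s(\lambda)^{-2}=\sum_{k\ge0}(k+1)(1-s)^k(1-\lambda)^k$. Thus the integrals of $\ell_s^{-2}$ determine the moments of a finite signed measure on $[0,1]$, and hence the measure itself. If $\Phi-\Phi'\in\mathbb K$, the measure $(J-J')(\lambda/(1-\lambda))d\lambda$ is therefore nonnegative. By continuity, $J\ge J'$ everywhere. Equation (\ref{mass}) follows from (\ref{transform}) and $\int_0^\infty(s+x)^{-2}ds=1/x$. Since (\ref{transform}) also holds for $(E\hat\Phi,E\hat J)$, the lemma is proved.

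\section{Proof of Theorem~\ref{TS}}\label{AS}
By Lemma~\ref{LFP}, $\m G_1$ and $\m G_2$ are analytic on $\mathbb C\setminus(-\infty,0]$ and positive definite for $s>0$. Let $\psi=\arg s\in(0,\pi)$. By (\ref{sector}),
\begin{equation}
1+g=(1+p_1)+p_2/s,\qquad s^{-1}+g=p_1+(1+p_2)/s .
\end{equation}
Since $(1+p_1)(1+p_2)>p_1p_2$, it follows that $-\psi\le\arg(s^{-1}+g)<\arg(1+g)\le0$. Also $0\le\arg\gamma\le\psi$. Therefore
\begin{equation}\label{args}
0<\arg\alpha\le\psi,\qquad-\psi\le\arg\beta_2<\arg\beta_1\le\psi .
\end{equation}
Let $\m T_1$ consist of the first $M_1$ columns of $\m T$, and $\m T_2$ of the others. Since $\Ima\m T=-\m T\,\Ima(\m T^{-1})\m T^H$, the imaginary part of (\ref{TrT}) reads
\begin{equation}
\|\m T_1\|_F^2\Ima\beta_1+\|\m T_2\|_F^2\Ima\beta_2=0 .
\end{equation}
Both weights are positive. Thus $\Ima\beta_1$ and $\Ima\beta_2$ both vanish or have opposite signs, and (\ref{args}) leaves only $\arg\beta_2<0<\arg\beta_1$. Consequently, each of $\alpha$, $\beta_1$, $s/\alpha$, $s$ and $s\beta_2$ has its argument in $[0,\psi]$. By (\ref{G12}), $\Ima(\m G_i^{-1})\succeq\m O$, and hence $\Ima\m G_i\preceq\m O$. So $\m G_1$ and $\m G_2$ are Stieltjes functions.

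Now let $s>0$. The nonnegative numbers $M_1-e_1$ and $M_2-e_2$ have the sum $N$, and $e_i>0$ because $\m T\succ\m O$. Hence $e_i\ge n_i$ and $\gamma\ge n_1+sn_2$. Together with $\m G_i\preceq\m G\preceq\gamma^{-1}\m I$, this proves the first inequality in (\ref{bounds}).

For the second, (\ref{TrT}) gives $1\le M_1/\beta_1+M_2/\beta_2$, i.e., $\beta_1\le M_1+\alpha M_2$. Thus $\m G_1^{-1}\preceq\kappa(1+\alpha)\m I$, and
\begin{equation}
\Tr(\m C^H\m G_1\m C\m G_2)\ge\frac{\alpha\|\m C\|_F^2}{s\kappa^2(1+\alpha)^2}\ge\frac{\|\m C\|_F^2}{\kappa^2(1+s)^2}.
\end{equation}
The last step holds because $\alpha$ lies between $s$ and $1$, while $y/(1+y)^2$ increases on $(0,1]$ and decreases on $[1,\infty)$.

\section{Proof of Theorem~\ref{TJ}}\label{AJ}
For two orientations, write $O\to O'$ if $h=\Phi-\Phi'$ belongs to $\mathbb K$ and
\begin{equation}\label{rel}
(n_1+sn_2)^2h(s)\le s(\chi'-\chi)\le\kappa^2(1+s)^2h(s)\qquad\text{for all }s>0 .
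\end{equation}
This relation is reflexive and transitive, and it implies $\chi\le\chi'$. It is closed by Lemma~\ref{LK}(a), since $\Phi(s)$ is continuous in the orientation. By (\ref{flow}), Theorem~\ref{TS} and Lemma~\ref{LK}(a),(b), $O\to O'$ holds whenever a sorting path leads from $O$ to $O'$.

Every orientation that is not aligned is the start of a sorting path along which $\chi$ strictly increases. There are two cases.
\begin{itemize}
\item If $\m C\ne\m O$, solve $\dot{\m U}=\m U[\m U^H\m A\m U,\m B]$ with $\m U(0)=\m I$ for a short time. This is the flow of \cite{Brockett}, and $\varrho=1$.
\item If $\m C=\m O$, choose a common orthonormal eigenbasis. It contains two vectors whose eigenvalue pairs $(a,b)$ and $(a',b')$ satisfy $(a-a')(b-b')<0$, since otherwise sorting the basis would show that the orientation is aligned. Let $\m K$ generate the real rotations of their plane, and let $\m U=e^{\theta\m K}$, $0\le\theta\le\pi/2$. Then $\chi(\theta)=\chi(0)-(a-a')(b-b')\sin^2\theta$. The commutator $\m C(\theta)$ is real, skew-symmetric and supported on this plane, so it is a real multiple of $\m K$. The multiple is positive for $0<\theta<\pi/2$, because $\Tr(\m K\m C^H)=\dot\chi>0$.
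\end{itemize}

Given $O$, the set $\{O':O\to O'\}$ is nonempty and compact, so $\chi$ attains its maximum on it. By the above and transitivity, a maximizer is aligned. Hence $O\to O^{\al}$. Likewise, every orientation that is not opposed is the end of a sorting path with strictly increasing $\chi$: run the flow backwards, or use a plane with $(a-a')(b-b')>0$. Minimizing $\chi$ over $\{O':O'\to O\}$ gives $O^{\op}\to O$.

Lemma~\ref{LK}(c) now proves (\ref{main}). The bounds (\ref{stab}) and their counterparts follow from (\ref{mass}) and (\ref{rel}), since $\int_0^\infty(1+s)^{-2}ds=1$ and $\int_0^\infty(n_1+sn_2)^{-2}ds=1/(n_1n_2)$. Finally, the paths above show that $\chi<\chi^{\al}$ unless $O$ is aligned, and $\chi>\chi^{\op}$ unless $O$ is opposed. The lower bounds then give the equality cases.

\section{Proof of Theorem~\ref{TC}}\label{AC}
Let $M_2\ge N$, so that $\nu(\{1\})=0$. For $\lambda<1$ we have $f_x(\lambda)=\log x+\log(1-\lambda)+\log^+(\omega/x)$. Hence
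\begin{equation}\label{J2}
J(x)=N\log x+c_2+S\,E\{(\log\omega-\log x)^+\},\qquad c_2=\Phi(1)+\int\log(1-\lambda)\,d\nu ,
\end{equation}
and $c_2$ is finite by Lemma~\ref{LT}. By (\ref{PhiJ}) and monotone convergence, $c_2=\lim_{s\to\infty}\Tr_\phi\log(\f W_2+\f W_1/s)$. Since $\m O\preceq\f W_1\preceq\|\f W_1\|\m I$, this limit is $\Tr_\phi\log\f W_2$, which does not depend on the orientation. Thus (\ref{main}) proves (\ref{cx}) for all functions $f(y)=(y-y_0)^+$. This is equivalent to (\ref{cx}) for all nondecreasing convex $f$ \cite[Sec.~4.A]{Orders}.

If $M_1\ge N$, the same argument gives $J(x)=\Tr_\phi\log\f W_1+S\,E\{(\log x-\log\omega)^+\}$, and (\ref{cx}) follows for nonincreasing convex $f$.

If both conditions hold, then $S=N$, and the choices $f(y)=\pm y$ show that the three means agree. Every convex function is the sum of a nondecreasing and a nonincreasing convex function, so (\ref{cx}) holds for all of them. For variables $Y,Y'$ with equal means and finite variances,
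\begin{equation}
\Var(Y)-\Var(Y')=2\int_{\mathbb R}\big(E\{(Y-y)^+\}-E\{(Y'-y)^+\}\big)dy .
\end{equation}
By (\ref{J2}), the difference in (\ref{var}) is therefore $2/N$ times the integral in (\ref{stab}). This completes the proof.

\section{Proof of Theorem~\ref{TR}}\label{AR}
By (\ref{RJ}) and Theorem~\ref{TJ}, it suffices to show that $E\hat J(x)-J(x)=o(N)$ along every sequence of configurations that satisfy the assumptions.

Fix $s>0$, and consider the normalized mean spectral measure of $(\m W_1+s\m W_2)/N$ and the normalized spectral measure of $(\f W_1+s\f W_2)/N$. The matrices $\Hb_i/\sqrt N$ are bounded in norm. In the Wick expansion of a moment of the first measure, the noncrossing pairings give the same moment of the second, and the other pairings contribute $o(1)$ \cite[Ch.~4]{MS}. The second measures have uniformly bounded supports. By the method of moments, the integrals of any continuous function of polynomial growth differ by $o(1)$. This applies to $w\mapsto\log(w+\epsilon)$ for every $\epsilon>0$.

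To remove $\epsilon$, note that
\begin{equation}
0\le\frac1N\log\det(\m W_1+s\m W_2+\epsilon N\m I)-\frac1N\hat\Phi(s)\le\epsilon\max\{1,s^{-1}\}\Tr\m W^{-1},
\end{equation}
and that the same holds in the free model, where $\Tr_\phi\f W^{-1}\le1/\delta$ by Lemma~\ref{LFP}. In the random model, $1/(\m W^{-1})_{jj}$ is the squared distance of column $j$ of the stacked channel from the span of the other columns. Given these columns, it is a noncentral gamma variable of shape $M-N+1$, which is stochastically larger than the central one. Hence $E\{\Tr\m W^{-1}\}\le N/(M-N)\le1/\delta$. It follows that $E\hat\Phi(s)-\Phi(s)=o(N)$ for every $s>0$.

The signed measures $N^{-1}(E\{\sum_j\delta_{\lambda_j}\}-\nu)$ on $[0,1]$ have mass zero and total variation at most two. By (\ref{hat}) and (\ref{PhiJ}), each of their weak limit points annihilates $\log\ell_s$ for all $s>0$. Expansion at $s=1$ shows that all its moments vanish, so it is zero. Since $f_x$ is continuous on $[0,1]$, the claim follows.

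\section{Proof of Theorem~\ref{TF}}\label{AF}
\emph{Step 1: a decomposition.} It is first shown that $\m W_1=\m Z_1+r_1\boldsymbol\xi_1\boldsymbol\xi_1^H$, with $\m Z_1\succeq\m O$ and a unit vector $\boldsymbol\xi_1$, and that there is a variable $\zeta_1$ whose law does not depend on $\m u$, such that the following hold conditionally on $\zeta_1$:
\begin{itemize}
\item[(i)] $r_1>0$ is constant, and $\m Z_1$ is independent of $\boldsymbol\xi_1$ and invariant in law under unitary conjugation.
\item[(ii)] For a fixed unit vector $\m w$, the law of $|\m w^H\boldsymbol\xi_1|$ depends only on $|\m w^H\m u|$ and is stochastically nondecreasing in it.
\end{itemize}

In the rank-one case, rotate the receive antennas so that only the first row of $\Hb_1$ is nonzero. Then $\m W_1=\m Z_1+\m h\m h^H$, where $\m h\sim\mathcal{CN}(\sqrt{a_1}\m u,\m I)$ and $\m Z_1$ is an independent central Wishart matrix, or zero if $M_1=1$. Take $\zeta_1=r_1=\|\m h\|^2$ and $\boldsymbol\xi_1=\m h/\|\m h\|$. The variables $|\m w^H\m h|^2$ and $r_1-|\m w^H\m h|^2$ are independent noncentral gamma variables. Their Poisson mixture representations give
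\begin{equation}
n\sim\mathrm{Poisson}(a_1),\quad k\sim\mathrm{Binomial}(n,|\m w^H\m u|^2),\quad r_1\sim\mathrm{Gamma}(N+n),\quad|\m w^H\boldsymbol\xi_1|^2\sim\mathrm{Beta}(1+k,N-1+n-k),
\end{equation}
where the last two variables are independent given $(n,k)$. The law of $(n,r_1)$ does not involve $\m w$ or $\m u$, and $k$ remains binomial given $(n,r_1)$. The beta law is stochastically increasing in $k$, which proves (ii).

If $N=2$, let $\zeta_1$ be the pair of eigenvalues $w_+>w_-$ of $\m W_1$. Take $\m Z_1=w_-\m I$, $r_1=w_+-w_-$, and the leading eigenvector as $\boldsymbol\xi_1$. Relative to the central law, under which $\boldsymbol\xi_1$ is uniform given $\zeta_1$, the matrix $\m W_1$ has the density
\begin{equation}
e^{-\Tr\m A}L(\m H_1\Hb_1^H),\qquad L(\m X)=\int e^{2\Rea\Tr(\m V\m X)}d\m V,
\end{equation}
where $d\m V$ is the Haar measure of the $M_1\times M_1$ unitary group. The function $L$ is convex and invariant under left and right unitary factors, so it is nondecreasing under weak majorization of the singular values \cite{Bhatia}. The nonzero squared singular values of $\m H_1\Hb_1^H$ are those among the eigenvalues $\sigma_1^2\ge\sigma_2^2$ of $\m W_1\m A$. Given $\zeta_1$, the product of these eigenvalues is fixed and their sum is nondecreasing in $|\m u^H\boldsymbol\xi_1|$. Hence $\sigma_1$, $\sigma_1+\sigma_2$ and $L$ are nondecreasing in it as well. On the sphere $\mathbb{CP}^1$, the conditional density of $\boldsymbol\xi_1$ is thus a nonincreasing function of the distance from $\m u$. Consider two caps of equal radius around $\m w$ and $\m w'$, with $\m w'$ closer to $\m u$. The reflection that exchanges $\m w$ and $\m w'$ maps the part of the first cap outside the second onto the part of the second outside the first, and moves none of its points away from $\m u$. The second cap therefore has at least the probability of the first, which is (ii).

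The same decomposition holds for user 2, with $\m v$ in place of $\m u$. Apply (ii) to user 2 with $\m w=\m u$, and then to user 1 with $\m w=\boldsymbol\xi_2$. It follows that, given $\zeta=(\zeta_1,\zeta_2)$, the law of $c=|\boldsymbol\xi_1^H\boldsymbol\xi_2|$ depends only on $|\m u^H\m v|$ and is stochastically nondecreasing in it.

\emph{Step 2: fixed directions.} Fix $\zeta$, $\boldsymbol\xi_1$, $\boldsymbol\xi_2$ and $\epsilon>0$, and let $E$ average over $\m Z_1,\m Z_2$ only. Denote $\m P_i=r_i\boldsymbol\xi_i\boldsymbol\xi_i^H$, $\m C=[\m P_1,\m P_2]$ and
\begin{equation}
\m R=\big(\m Z_1+\m P_1+\epsilon\m I+s(\m Z_2+\m P_2+\epsilon\m I)\big)^{-1}.
\end{equation}
Then $\|\m R\|\le1/\epsilon$, and simultaneous diagonalization shows that $\m R$ is a Stieltjes function. By (i), $\Lambda_\zeta(s,c)=-E\{\log\det\m R\}$ depends on the two directions only through $c$. Also by (i), conjugating $\m P_2$ by $e^{iy\m P_1}$ conjugates $E\{\m R\}$ by the same matrix. Differentiation at $y=0$ gives $[E\{\m R\},\m P_1]=sE\{\m R\m C\m R\}$.

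Take $\boldsymbol\xi_2=(1,0,\dots,0)^T$ and $\boldsymbol\xi_1=(\sin\theta,\cos\theta,0,\dots,0)^T$, so that $c=\sin\theta$. This is the plane rotation of Appendix~\ref{AJ}, and hence $\dot{\m P}_1=[\m P_1,\varrho\,\m C]$ with $\varrho>0$ for $0<\theta<\pi/2$. Therefore
\begin{equation}
-\frac{d}{d\theta}\Lambda_\zeta(s,\sin\theta)=-\varrho\Tr\big(\m C[E\{\m R\},\m P_1]\big)=\varrho\,s\,E\{\Tr(\m C^H\m R\m C\m R)\}.
\end{equation}
By Lemma~\ref{LK}(a),(b), $\Lambda_\zeta(\cdot,c)-\Lambda_\zeta(\cdot,c')\in\mathbb K$ whenever $c\le c'$.

\emph{Step 3: averaging.} Consider two orientations, the second with a value of $|\m u^H\m v|$ at least as large as the first. By Step 1, they can be coupled with the same $\zeta$ and with $c\le c'$. Average the conclusion of Step 2 over this coupling, and let $\epsilon\downarrow0$. Monotone convergence and Lemma~\ref{LK}(a) give $E\hat\Phi-E\hat\Phi'\in\mathbb K$. By Lemma~\ref{LK}(c), $E\hat J(x)\ge E\hat J'(x)$ for all $x>0$, and (\ref{RJ}) proves the statements on $\bar R_{\mathrm s}$ and $\bar R_{\mathrm g}$. If $M_1,M_2\ge N$, then $R_{\mathrm s}(x)=\sum_j(\log\omega_j-\log x)^+$, and the mean of $\sum_j\log\omega_j=\log\det\m W_1-\log\det\m W_2$ does not depend on the orientation. The statement for convex $f$ follows \cite[Sec.~3.A]{Orders}, and the proof is complete.

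\begin{thebibliography}{99}
\bibitem{Chen} Z. Chen, Z. Ding, X. Dai, and R. Schober, ``Asymptotic performance analysis of GSVD-NOMA systems with a large-scale antenna array,'' \emph{IEEE Trans. Wireless Commun.}, vol. 18, no. 1, 2019.
\bibitem{Rao} C. Rao, Z. Ding, K. Cumanan, and X. Dai, ``Asymptotic performance of the GSVD-based MIMO-NOMA communications with Rician fading,'' arXiv:2309.09711, 2023.
\bibitem{Pairing} Z. Ding, P. Fan, and H. V. Poor, ``Impact of user pairing on 5G nonorthogonal multiple-access downlink transmissions,'' \emph{IEEE Trans. Veh. Technol.}, vol. 65, no. 8, 2016.
\bibitem{KW} A. Khisti and G. W. Wornell, ``Secure transmission with multiple antennas II: The MIMOME wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 11, 2010.
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Fiedler} M. Fiedler, ``Bounds for the determinant of the sum of Hermitian matrices,'' \emph{Proc. Amer. Math. Soc.}, vol. 30, 1971.
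\bibitem{HKL} D. H\"osli, Y.-H. Kim, and A. Lapidoth, ``Monotonicity results for coherent MIMO Rician channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 12, 2005.
\bibitem{Wishart} ``Stochastic monotonicity of noncentral Wishart eigenvalues,'' arXiv:2612.44485.
\bibitem{Liu} K.-H. Liu, ``Quasi-degradation probability of two-user NOMA over Rician fading channels,'' arXiv:2007.12408, 2020.
\bibitem{Yan} S. Yan and R. Malaney, ``Secrecy performance analysis of location-based beamforming in Rician wiretap channels,'' arXiv:1412.6882, 2014.
\bibitem{Brockett} R. W. Brockett, ``Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems,'' \emph{Linear Algebra Appl.}, vol. 146, 1991.
\bibitem{HLN} W. Hachem, P. Loubaton, and J. Najim, ``Deterministic equivalents for certain functionals of large random matrices,'' \emph{Ann. Appl. Probab.}, vol. 17, no. 3, 2007.
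\bibitem{DS} R. B. Dozier and J. W. Silverstein, ``Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices,'' \emph{J. Multivariate Anal.}, vol. 98, no. 6, 2007.
\bibitem{MS} J. A. Mingo and R. Speicher, \emph{Free Probability and Random Matrices}. Springer, 2017.
\bibitem{SSV} R. L. Schilling, R. Song, and Z. Vondra\v{c}ek, \emph{Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter, 2012.
\bibitem{HRS} J. W. Helton, R. Rashidi Far, and R. Speicher, ``Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints,'' \emph{Int. Math. Res. Not.}, 2007.
\bibitem{Orders} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}. Springer, 2007.
\end{thebibliography}
\end{document}
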